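\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}[section]
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\he}{\widehat{\varepsilon}}
\newcommand{\tn}{\widehat{\theta}_n}
\newcommand{\rn}{\widehat{\rho}_n}
\newcommand{\dn}{\widehat{D}_n}
\newcommand{\tdn}{\widetilde{D}_n}
\newcommand{\tp}{\widetilde{\psi}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\begin{document}

\title[The Durbin-Watson statistic of an overfitted autoregression]{Large and moderate deviations for the Durbin-Watson statistic related to an overfitted autoregressive process}
\author{Claude}
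\date{Autonomous unpublished manuscript}

\begin{abstract}
The known moderate deviation principle for the Durbin-Watson statistic degenerates when the fitted autoregression has more lags than the true one. We determine what replaces it. For a Gaussian noise, the statistic satisfies a large deviation principle whose rate function is explicit, asymmetric, and the same for all orders and all non-explosive parameters. We also give equivalents of both tails in the whole moderate range. They reveal a transition: the share of a downward deviation that is due to the last residual alone follows the arcsine law for deviations smaller than $n^{-1/2}$, and concentrates at $1/3$ for larger ones.
\end{abstract}

\maketitle

\section{Introduction}

This paper deals with the Durbin-Watson statistic of an autoregression fitted with too many lags. Our starting point is the moderate deviation principle of Bitseki Penda, Djellout and Pro\"ia \cite{BDP}, whose rate function is $x^2/(2\sigma_D^2)$. In their model, $\sigma_D^2$ vanishes at exactly one point, which is the simplest null hypothesis: the observations are a white noise. We ask how the statistic deviates at this point and, more generally, whenever the last fitted lag is superfluous.

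Fix $p\ge 1$. Let $X_k=0$ for $k\le 0$ and, for $k\ge1$,
\begin{equation}\label{AR}
X_k=\theta_1X_{k-1}+\cdots+\theta_{p-1}X_{k-p+1}+V_k,
\end{equation}
where the $V_k$ are independent and identically distributed, centered, with variance $\sigma^2>0$. Any of the $\theta_j$ may be zero, and $X_k=V_k$ when $p=1$. We fit a model of order $p$. Thus $\tn\in\dR^p$ is the least squares estimator in the regression of $X_k$ on $X_{k-1},\dots,X_{k-p}$ over $1\le k\le n$, and $\he_1,\dots,\he_n$ are its residuals. As in \cite{BP}, $\he_0=X_0$, which is zero here. With $J_n=\sum_{k=1}^n\he_k^{\,2}$, set
\begin{equation}\label{Stats}
\rn=\frac{\sum_{k=1}^n\he_k\he_{k-1}}{\sum_{k=1}^n\he_{k-1}^{\,2}},\qquad
\dn=\frac1{J_n}\sum_{k=1}^n(\he_k-\he_{k-1})^2,\qquad
f_n=\frac{\he_n^{\,2}}{J_n}.
\end{equation}
Expanding the squares gives
\begin{equation}\label{Link}
2-\dn=2(1-f_n)\rn+f_n .
\end{equation}
The term $f_n$ is negligible in \cite{BDP}. It will not be negligible here.

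The statistic $\dn$ goes back to Durbin and Watson \cite{DW}, and Durbin \cite{D70} adapted the test to lagged regressors. Its asymptotic normality for autoregressions is proved by Bercu and Pro\"ia \cite{BP} and by Pro\"ia \cite{P}, whose tests explicitly leave out a vanishing last coefficient. The moderate deviations of \cite{BDP} were extended to mildly stationary models by Jiang, Yang and Yu \cite{JYY}. At speed $n$, large deviations are known for Gaussian quadratic forms \cite{BGR,BD,ZS} and for estimators and pairs of covariances in the first-order model \cite{B,BGR,KLL}, with sharp versions in \cite{BGL}. These results do not cover $\dn$, which is not a ratio of quadratic forms in the observations. We know of no earlier deviation principle for $\dn$ in the degenerate case.

Our main step is an exact identity. There are three empirical correlations $\alpha,\beta,\gamma$ such that
\[
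2-\dn=2\alpha\beta+(1-\alpha^2\beta^2)\gamma^2,
\]
and we show that they behave, far into their tails, like independent variables with density proportional to $(1-x^2)^{n/2}$. Several tools are borrowed. The geometry behind the identity is that of the least squares ladder algorithms of Lee, Morf and Friedlander \cite{LMF}. Approximate independence of partial serial correlations goes back to Daniels \cite{Da}. We estimate the density of a sufficient statistic by the method of Durbin \cite{D80}, applied here to a model running backwards in time. Terminal values were kept among the large deviation variables by Bercu and Richou \cite{BR} for the Ornstein-Uhlenbeck process.

\medskip

After recalling the two results that motivate the question, we state the large deviations in Section 2 and the sharp moderate deviations in Section 3. Section 4 shows what changes for other noise distributions. Section 5 contains the proofs.

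\begin{lem}\label{L_BDP}
Let $X_k=\theta X_{k-1}+\varepsilon_k$ and $\varepsilon_k=\rho\varepsilon_{k-1}+V_k$, with $|\theta|<1$, $|\rho|<1$, a Gaussian noise and zero initial values, and take $p=1$. Put $D^*=2-2\theta\rho(\theta+\rho)/(1+\theta\rho)$. If $b_n\to\infty$ and $b_n=o(\sqrt n)$, then $\sqrt n(\dn-D^*)/b_n$ obeys a large deviation principle with speed $b_n^2$ and rate $x^2/(2\sigma_D^2)$, where
\[
\sigma_D^2=\frac{4(1-\theta\rho)}{(1+\theta\rho)^3}\big((\theta+\rho)^2(1+\theta\rho)^2+(\theta\rho)^2(1-\theta^2)(1-\rho^2)\big).
\]
\end{lem}

\begin{lem}\label{L_P}
For an autoregression of order $p$ with $|\theta_1|+\cdots+|\theta_p|<1$, $\theta_p\neq0$ and an independent noise having four moments, $\sqrt n(\dn-2)$ converges in distribution to $\cN(0,4\theta_p^2)$.
\end{lem}

\begin{proof}
See Theorem 2.3 of \cite{BDP} and Section 4 of \cite{P}. Neither lemma is used below.
\end{proof}

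\noindent{\bf Remarks and Notations.} \textit{We write LDP for large deviation principle, $M'$ for a transpose and $\|\cdot\|$ for the Euclidean norm. The sequence $(b_n)$ is always as in Lemma \ref{L_BDP}. A real polynomial $\psi$ is called stable if $\psi(0)=1$ and $\psi$ has no zero in the closed unit disc. We then denote by $\Gamma^\psi_j$ the Fourier coefficients of $|\psi|^{-2}$, which are the autocovariances of the associated stationary autoregression with unit noise variance. Integrals over the unit circle $\mathbb T$ are taken against the uniform probability.}

\section{On large deviations for a Gaussian noise}

In this section and the next, $V_1$ is Gaussian. Let $\Phi(z)=1-\theta_1z-\cdots-\theta_{p-1}z^{p-1}$. We use one of the following hypotheses.
\begin{enumerate}
\item[\bf(H.1)] $\Phi(z)\neq0$ for $|z|<1$.
\item[\bf(H.2)] $\Phi(z)\neq0$ for $|z|\le1$.
\end{enumerate}
The first one allows unit roots of any multiplicity. For $0\le y<2$, let
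\begin{equation}\label{ry}
r_y=2\sin\Big(\frac13\arcsin\frac y2\Big),
\end{equation}
which is the solution in $[0,1)$ of $3r-r^3=y$.

\begin{thm}\label{T_LDP}
Under {\bf(H.1)}, the sequence $(2-\dn)$ satisfies an LDP on $\dR$ with speed $n$ and good rate function
\begin{equation}\label{I}
I(y)=\begin{cases}
-\frac32\log(1-r_y)&\text{if } 0\le y<2,\\[1ex]
-\log\big(1+\frac y2\big)&\text{if } -2<y\le0,\\[1ex]
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
Under {\bf(H.2)}, the same LDP holds for $(2-\tdn)$, where $\tdn=J_n^{-1}\sum_{k=2}^n(\he_k-\he_{k-1})^2$.
\end{thm}

\begin{rem}
The rate function depends neither on $p$ nor on the parameters. It has a corner at the origin, with
\[
I(y)=\frac y2+\frac{y^2}{12}+O(y^3),\qquad I(-y)=\frac y2+\frac{y^2}{8}+O(y^3)\qquad (y\downarrow0).
\]
The statistic $\tdn$ is the textbook form of $\dn$. For $p=1$, it is also, after a shift of indices, the statistic of \cite{BDP} with a stationary initial value. The asymmetry of $I$ is therefore not caused by our choice of $\he_0$.
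\end{rem}

The next result locates the source of the asymmetry.

\begin{thm}\label{T_COND}
Assume {\bf(H.1)} and let $0<y<2$. Conditionally on $\dn\le2-y$,
\[
f_n\longrightarrow r_y-r_y^3\qquad\text{and}\qquad \rn\longrightarrow\frac{r_y}{1-r_y+r_y^3}
\]
in probability. Conditionally on $\dn\ge2+y$, we have $f_n\to0$ and $\rn\to-y/2$ in probability.
\end{thm}

Thus, when $\dn$ is abnormally small, a single residual carries a positive fraction of the residual sum of squares.

\begin{proof}
See Section 5.1 for both theorems.
\end{proof}

\section{On sharp moderate deviations for a Gaussian noise}

For $\tau\ge0$, define
\begin{equation}\label{Psi}
\Psi(\tau)=\int_0^1\exp\Big(-\frac{3\tau}8\Big(s-\frac13\Big)^2\Big)\frac{ds}{\pi\sqrt{s(1-s)}} .
\end{equation}
Then $\Psi(0)=1$ and, by Laplace's method, $\Psi(\tau)\sim\sqrt{12/(\pi\tau)}$ as $\tau\to\infty$.

\begin{thm}\label{T_SHARP}
Under {\bf(H.2)}, $n(2-\dn)$ converges in distribution to $\zeta_1^2+\zeta_2^2-\zeta_3^2$, where the $\zeta_i$ are independent $\cN(0,1)$ variables. For every sequence $y_n\ge0$ tending to zero,
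\begin{equation}\label{Lower}
\dP\big(\dn\le2-y_n\big)\sim\frac{\Psi(ny_n^2)}{\sqrt2}\,(1-r_{y_n})^{3n/2}.
\end{equation}
If moreover $ny_n\to\infty$, then
\begin{equation}\label{Upper}
\dP\big(\dn\ge2+y_n\big)\sim\frac1{\sqrt{2\pi ny_n}}\Big(1-\frac{y_n}2\Big)^n.
\end{equation}
\end{thm}

In particular, the missing case of Lemma \ref{L_BDP} reads as follows.

\begin{cor}\label{C_MDP}
Under {\bf(H.2)}, the sequence $\big(n(\dn-2)/b_n^2\big)$ satisfies an LDP on $\dR$ with speed $b_n^2$ and good rate function $|x|/2$.
\end{cor}

By \eqref{Link}, the ratio $f_n/(2-\dn)$ is the share of the deviation that is due to the last residual.

\begin{thm}\label{T_SHARE}
Assume {\bf(H.2)}. Let $y_n\to0$, $ny_n\to\infty$ and $ny_n^2\to\tau\in[0,\infty]$. Conditionally on $\dn\le2-y_n$, the ratio $f_n/(2-\dn)$ converges in distribution. If $\tau<\infty$, the limit has density
\[
\frac{\exp\big(-\frac{3\tau}8(s-\frac13)^2\big)}{\pi\Psi(\tau)\sqrt{s(1-s)}},\qquad 0<s<1,
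\]
which is the arcsine law for $\tau=0$. If $\tau=\infty$, the limit is the constant $1/3$.
\end{thm}

\begin{rem}
On the scale of Corollary \ref{C_MDP}, the transition occurs at $b_n=n^{1/4}$, although the rate function does not detect it. It also marks the end of the validity of the limit law. For $0\le x_n=o(n)$, \eqref{Lower} shows that $\dP(n(2-\dn)\ge x_n)$ is equivalent to the limiting tail $e^{-x_n/2}/\sqrt2$ if and only if $x_n=o(\sqrt n)$.
\end{rem}

\begin{rem}
A nonzero $\he_0$ adds a term of order $1/n$ to \eqref{Link}, which is the order of the fluctuations. Theorems \ref{T_SHARP} and \ref{T_SHARE} are therefore specific to the zero initial value.
\end{rem}

\begin{proof}
See Section 5.2 for the three results.
\end{proof}

\section{On moderate deviations for a sub-Gaussian noise}

The rate functions of \cite{BDP} do not depend on the law of the noise. At the degenerate point of their model, this remains true for one tail only.

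\begin{thm}\label{T_SUBG}
Let $p=1$, and assume that for some $\kappa\in(0,\infty]$,
\[
\lim_{x\to\infty}\frac1x\log\dP\big(V_1^2>\sigma^2x\big)=-\kappa .
\]
Then $\big(n(2-\dn)/b_n^2\big)$ satisfies an LDP on $\dR$ with speed $b_n^2$ and good rate function equal to $\min(\kappa,1/2)\,x$ for $x\ge0$ and to $|x|/2$ for $x\le0$.
\end{thm}

\begin{rem}
The Gaussian law has the critical value $\kappa=1/2$. A large last residual and a correlation spread over the whole sample then have the same cost at first order. This tie produces the arcsine law, and the second order term that breaks it selects $1/3$.
\end{rem}

\begin{proof}
See Section 5.3.
\end{proof}

\section{Proof of the main results}

By scale invariance we take $\sigma=1$. Put $m=p+1$ and $N=n-m\geq 1$. Let $L$ be the shift $L(z_1,\dots,z_n)=(0,z_1,\dots,z_{n-1})$ on $\dR^n$, so that \eqref{AR} reads $\Phi(L)X=V$. For $X\in\dR^n$, define $T(X)=(c(X),u(X))\in\dR^{2m+1}$ by
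\[
c_j(X)=\frac1n\langle X,L^jX\rangle\quad(0\le j\le m),\qquad u_j(X)=\frac{X_{n-j}}{\sqrt n}\quad(0\le j\le p),
\]
and let $T_n$ be its value at the observed sample. To any $t=(c,u)\in\dR^{2m+1}$ we associate the symmetric matrix $G=(G_{ij})_{0\le i,j\le m}$ given by
\begin{equation}\label{G}
G_{0j}=c_j,\qquad G_{i+1,j+1}=G_{ij}-u_iu_j .
\end{equation}
Let $\Omega$ be the open set of those $t$ for which $G$ is positive definite. For $t=T_n$, $G$ is the Gram matrix of the vectors $x_j=L^jX/\sqrt n$. Hence $T_n\in\Omega$ as soon as $X_1\ne0$.

For any $t\in\Omega$, we still denote by $x_0,\dots,x_m$ vectors with Gram matrix $G$. On $E=\Span(x_0,\dots,x_p)$, we define $L$ linearly by $Lx_j=x_{j+1}$, and we let $v\in E$ be the vector such that $\langle v,x_j\rangle=u_j$. Then \eqref{G} means that
\begin{equation}\label{Shift}
\|Lz\|^2=\|z\|^2-\langle v,z\rangle^2,\qquad z\in E.
\end{equation}
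The forward and backward prediction errors are
\[
F(t)=\Big\|x_0-\sum_{j=1}^{p-1}\theta_jx_j\Big\|^2,\qquad
B(t)=\dist(x_m,E)^2=\Big\|\sum_{j=0}^m\psi_jx_{m-j}\Big\|^2,
\]
where $\psi_0=1$ and the last sum is orthogonal to $E$. We write $\psi(z)=\sum\psi_jz^j$ and $\tp(z)=z^m\psi(1/z)$. Finally, for $t\in\Omega$ and $\xi=(\alpha,\beta,\gamma)\in(-1,1)^3$, let
\begin{gather*}
R(t)=\frac12\big(F(t)-1-\log B(t)\big),\\
H(\xi)=-\frac12\log\big((1-\alpha^2)(1-\beta^2)(1-\gamma^2)\big),\qquad
Y(\xi)=2\alpha\beta+(1-\alpha^2\beta^2)\gamma^2 .
\end{gather*}

\subsection*{}
\begin{center}{\bf 5.1. Proofs of Theorem \ref{T_LDP} and Theorem \ref{T_COND}.}\end{center}

We need three deterministic lemmas and two probabilistic ones. The stability of $\psi$ in the first lemma is a known fact of linear prediction, see \cite{SN}.

\begin{lem}\label{L_BACK}
For $t\in\Omega$, the polynomial $\psi$ is stable. Extend $u$ by $\sum_j\psi_ju_{i-j}=0$ for $i\ge m$. Then
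\begin{equation}\label{Moments}
c_j=B\,\Gamma_j^\psi+\sum_{i\ge0}u_iu_{i+j},\qquad0\le j\le m.
\end{equation}
\end{lem}

\begin{proof}
Let $\lambda$ be a zero of $\tp$. Factoring it out, we get $\sum_j\psi_jx_{m-j}=Lz-\lambda z$ for some $z$ in the complexification of $E$. This vector is orthogonal to $z$, so that $\|z\|^2\ge\|Lz\|^2=|\lambda|^2\|z\|^2+B$ by \eqref{Shift}. Hence $|\lambda|<1$, $\psi$ is stable, and $(u_i)$ decays geometrically.

Set $d_j=d_{-j}=c_j-\sum_{i\ge0}u_iu_{i+j}$ for $0\le j\le m$. By \eqref{G}, $G_{ij}=d_{i-j}+\sum_{l\ge0}u_{i+l}u_{j+l}$. Insert this in the normal equations $\sum_j\psi_jG_{m-k,m-j}=B\,\mathrm I_{\{k=0\}}$. The terms in $u$ cancel, and
\[
\sum_{j=0}^m\psi_jd_{k-j}=B\,\mathrm I_{\{k=0\}},\qquad 0\le k\le m.
\]
Extend $(d_k)$ to an even sequence satisfying this equation for all $k\geq 0$. It decays geometrically. The Laurent series $\psi(1/z)\psi(z)\sum_kd_kz^k$ has constant term $B$, has no positive powers, and is invariant under $z\mapsto1/z$. It thus equals $B$, which gives $d_k=B\Gamma_k^\psi$.
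\end{proof}

\begin{lem}\label{L_THREE}
There are smooth functions $F_0>0$, $w\in\dR^{p-1}$, $h\in\dR^p$ and $\xi=(\alpha,\beta,\gamma)\in(-1,1)^3$ on $\Omega$ with the following properties.
\begin{enumerate}[\rm(i)]
\item $F=F_0+\|w\|^2$ and $B=F_0(1-\|h\|^2)e^{-2H(\xi)}$.
\item At $t=T_n$, we have $J_n=nF_0(1-\alpha^2)$ and
\[
(1-f_n)\rn=\alpha\beta,\qquad f_n=(1-\alpha^2\beta^2)\gamma^2,\qquad 2-\dn=Y(\xi).
\]
\item Under {\bf(H.1)}, $\inf\{R(t):\xi(t)=\xi_0\}=H(\xi_0)$ for every $\xi_0\in(-1,1)^3$.
\item Under {\bf(H.2)}, the map $(F_0,w,h,\xi)$ is a local diffeomorphism at the point $t^*=(\Gamma_0^\Phi,\dots,\Gamma_m^\Phi,0)$, which it sends to $(1,0,0,0)$.
\end{enumerate}
\end{lem}

\begin{proof}
We write $\bar x=\sqrt{1-x^2}$.

(i) Let $W=\Span(x_1,\dots,x_{p-1})$, with Gram matrix $G_W$. Let $z_0=x_0-\sum_{j=1}^{p-1}\phi_jx_j$ and $z_p$ be the components of $x_0$ and $x_p$ orthogonal to $W$. With $F_0=\|z_0\|^2$ and $w=G_W^{1/2}(\phi-\theta)$, the first identity is Pythagoras' theorem.

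Let $\alpha$ be the cosine of the angle between $z_0$ and $z_p$. Define an orthonormal pair $e_1,e_2$ and two numbers $s_1,s_2$ by
\[
\frac{z_0}{\|z_0\|}=e_1,\qquad\frac{z_p}{\|z_p\|}=\alpha e_1-\bar\alpha e_2,\qquad v=v_W+s_1e_1+s_2e_2,
\]
where $v_S$ denotes the projection of $v$ on a subspace $S$. The component of $x_0$ orthogonal to $x_1,\dots,x_p$ is
\begin{equation}\label{e}
e=z_0-az_p=\sqrt J\,(\bar\alpha e_1+\alpha e_2),\qquad a=\alpha\frac{\|z_0\|}{\|z_p\|},\qquad J=\bar\alpha^2F_0 .
\end{equation}
By \eqref{Shift}, $L$ multiplies the Gram determinant of a basis of $S\subset E$ by $1-\|v_S\|^2$. Apply this to $(x_0,\dots,x_{p-1})$ and to $(x_0,\dots,x_p)$. With $\ell=1-\|v_W\|^2-s_1^2$, we find
\[
\|z_p\|^2=\ell F_0,\qquad\dist\big(x_m,\Span(x_1,\dots,x_p)\big)^2=(\ell-s_2^2)J .
\]
Define $\beta=-\langle e,x_m\rangle/(J\sqrt\ell)$. Removing from $x_m$ its projection on $e$ as well, we get
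\begin{equation}\label{B}
B=J\big((1-\beta^2)\ell-s_2^2\big).
\end{equation}
In particular $|\beta|<1$. Since $\bar\alpha^2+\alpha^2\bar\beta^2=1-\alpha^2\beta^2$, the pair
\begin{equation}\label{Rot}
\gamma=\frac{\bar\alpha s_1+\alpha s_2}{\sqrt{1-\alpha^2\beta^2}},\qquad
\gamma_1=\frac{-\alpha\bar\beta s_1+\bar\alpha s_2/\bar\beta}{\sqrt{1-\alpha^2\beta^2}}
\end{equation}
is a rotation of $(s_1,s_2/\bar\beta)$. Therefore $B=F_0\bar\alpha^2\bar\beta^2(1-\gamma^2-\gamma_1^2-\|v_W\|^2)$, and $|\gamma|<1$. It remains to take $h=\big(\gamma_1,G_W^{-1/2}(u_1,\dots,u_{p-1})'\big)/\bar\gamma$.

(ii) At $t=T_n$, we have $e=(\he_1,\dots,\he_n)/\sqrt n$ and $\langle v,e\rangle=\he_n/\sqrt n$. So $J_n=nJ$ and $f_n=(\bar\alpha s_1+\alpha s_2)^2$. Moreover, $Le+ax_m$ lies in $\Span(x_1,\dots,x_p)$, and $a=\alpha/\sqrt\ell$. Hence $\langle e,Le\rangle=-a\langle e,x_m\rangle=\alpha\beta J$. We conclude by \eqref{Link}.

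(iii) By (i),
\begin{equation}\label{Rsplit}
R=R_0+H(\xi),\qquad R_0=\frac12\big(F_0-1-\log F_0+\|w\|^2-\log(1-\|h\|^2)\big)\ge0 .
\end{equation}
Given $\xi_0=(\alpha,\beta,\gamma)$, solve \eqref{Rot} for $s_1,s_2$ with $\gamma_1=0$. Then $s_1^2+s_2^2/\bar\beta^2=\gamma^2<1$. For $0<\lambda<1$, the polynomial $\varphi(z)=\Phi(\lambda z)$ is stable. Choose
\[
u_j=s_1\mathrm I_{\{j=0\}},\qquad c_j=(1-s_1^2)\Gamma_j^\varphi+s_1^2\,\mathrm I_{\{j=0\}},\qquad0\le j<p .
\]
The block of $G$ indexed by $1,\dots,p$ is $(1-s_1^2)(\Gamma^\varphi_{i-j})$. The block indexed by $0,\dots,p-1$ is the same matrix, with $s_1^2$ added to its first entry. Both are positive definite. The Yule-Walker equations give $F_0=1$, and we have $v_W=0$ and $\langle v,e_1\rangle=s_1$.

Three coordinates remain free. First choose $c_p$ so that the cosine between $z_0$ and $z_p$ is $\alpha$. The block indexed by $0,\dots,p$ is then positive definite. Next choose $u_p$ so that $\langle v,e_2\rangle=s_2$, and $c_m$ so that $\beta$ takes its prescribed value. The Schur complement \eqref{B} equals $J\bar\beta^2\bar\gamma^2>0$. We have obtained $t\in\Omega$ with $\xi(t)=\xi_0$, $F_0=1$, $h=0$ and
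\[
F=s_1^2+(1-s_1^2)\int_{\mathbb T}|\Phi/\varphi|^2 .
\]
Since $|1-z|\le2|1-\lambda z|$ for $|z|\le1$, the integrand is at most $4^{p-1}$. Thus $F\to1$ and $R_0\to0$ as $\lambda\to1$.

(iv) At $t^*$, we have $v=0$, and $x_0-\sum\theta_jx_j$ is a unit vector orthogonal to $x_1,\dots,x_m$. This gives the image of $t^*$. The functions $F_0,w,\alpha,\beta$ are even in $u$, while $\gamma,h$ are odd, so the differential at $t^*$ is block diagonal. The block in $u$ is invertible because $\gamma^2+\|h\|^2\sim\|v\|^2$ near $t^*$. On $\{u=0\}$, the map $(c_0,\dots,c_{p-1})\mapsto(F_0,\phi)$ is the Yule-Walker correspondence, which has a smooth inverse, and $dw=G_W^{1/2}d\phi$ at $t^*$. Finally, $\alpha$ does not depend on $c_m$, $\partial\alpha/\partial c_p\ne0$ and $\partial\beta/\partial c_m\ne0$. The block in $c$ is thus block triangular and invertible.
\end{proof}

From now on we write $r=\alpha\beta$ and $f=(1-r^2)\gamma^2$, so that $Y=2r+f\in(-2,2)$. Let
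\[
K(r,f)=-\log(1-|r|)-\frac12\log\Big(1-\frac f{1-r^2}\Big)
\]
for $|r|<1$ and $0\le f<1-r^2$, and $K=+\infty$ elsewhere.

\begin{lem}\label{L_OPT}
For $|y|<2$, we have $\min\{H:Y=y\}=\min\{K:2r+f=y\}=I(y)$. Every minimizer has $(r,f)=(r_y,r_y-r_y^3)$ if $y\ge0$, and $(r,f)=(y/2,0)$ if $y\le0$.
\end{lem}

\begin{proof}
The identity
\begin{equation}\label{Delta}
(1-\alpha^2)(1-\beta^2)=(1-|r|)^2-(|\alpha|-|\beta|)^2
\end{equation}
shows that $K(r,f)$ is the minimum of $H$ for given $(r,f)$. We must therefore maximize
\[
e^{-2K(r,y-2r)}=\frac{1-|r|}{1+|r|}\,(1-y+2r-r^2)
\]
over those $r\in(-1,y/2]$ for which the last factor is positive. For $r\le0$, both factors increase with $r$. This settles the case $y\le0$. For $r>0$, the derivative is $2(y-3r+r^3)/(1+r)^2$. So for $y>0$ the unique maximizer is $r_y<y/2$, and the maximum is $(1-r_y)^3$.
\end{proof}

For $y>0$, the optimum is reached at $\alpha^2=\beta^2=\gamma^2=r_y$, which explains the factor $3/2$ in \eqref{I}. Note also that $I'(y)=1/(2(1-r_y)(1-r_y^2))$ for $y>0$ and $I'(y)=-1/(2+y)$ for $y<0$. Hence
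\begin{equation}\label{Slope}
|I'(y)|\ge\frac12,\qquad\lim_{y\to0}|I'(y)|=\frac12 .
\end{equation}

\begin{lem}\label{L_LOCAL}
Let $\cK\subset\Omega$ be compact. For $n$ large enough, the law of $T_n$ has on $\cK$ a density
\[
n^{m+1/2}\,C_n(t)\,e^{-nR(t)},
\]
where $C_n(t)$ lies between two positive constants depending only on $\cK$. If $t_n\to t=(c,0)$ in $\cK$, then $C_n(t_n)$ converges to a limit depending only on $t$.
\end{lem}

\begin{proof}
All estimates are uniform in $t=(c,u)\in\cK$, and $C$ denotes constants depending only on $\cK$. By Lemma \ref{L_BACK} and compactness, the zeros of $\psi$ stay away from the unit circle.

\emph{Step 1: a Gaussian law centered at $t$.} On the affine space $\{X:u(X)=u\}$, which has dimension $N$, let $\dQ$ be the probability with density proportional to
\begin{equation}\label{Q}
\exp\big(-\|\tp(L)X\|^2/(2B)\big).
\end{equation}
Write $X=U+Z$, where $U_{n-i}=\sqrt n\,u_i$ for $0\le i<n$, with $u$ extended as in Lemma \ref{L_BACK}. The last $m$ coordinates of $Z$ vanish, and we identify $Z$ with a vector of $\dR^N$. Only the first $m$ coordinates of $\tp(L)U$ can be nonzero, and they are exponentially small. By Parseval's identity,
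\begin{equation}\label{Parseval}
\|\tp(L)Z\|^2=\|\psi(L)Z\|^2=Z'MZ,
\end{equation}
where $M$ is the Toeplitz matrix of order $N$ with symbol $|\psi|^2$. Its spectrum lies in $[1/C,C]$. Under $\dQ$, the vector $Z$ is thus Gaussian, with covariance $\Sigma=BM^{-1}$ and an exponentially small mean. The integral of \eqref{Q} is $(2\pi B)^{N/2}(\det M)^{-1/2}(1+o(1))$.

Split the matrix of $Z\mapsto\psi(L)Z$ into its first $N$ rows $A$ and its last $m$ rows $A_1$. Then $M=A'A+A_1'A_1$ and $\det A=1$. The matrix $(A'A)^{-1}$ is the covariance of the first $N$ values of the autoregression with polynomial $\psi$ started from zero. This has two consequences. First, $\det M=\det(\mathrm{Id}+A_1(A'A)^{-1}A_1')$ converges uniformly to a positive continuous function of $t$, since $A_1$ acts only on the last $m$ of these values. Second, $M^{-1}$ differs from $(\Gamma^\psi_{i-j})$ by a matrix of bounded operator norm and of rank at most $2m$. It then follows from \eqref{Moments} that
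\begin{equation}\label{Mean}
\dE_\dQ[c(X)]=c+O(1/n).
\end{equation}

\emph{Step 2: a local limit theorem under $\dQ$.} For $\lambda\in\dR^{m+1}$, let $S_\lambda$ be the Toeplitz matrix of order $N$ with symbol $s_\lambda(e^{i\omega})=\sum_j\lambda_j\cos(j\omega)$. Let $(a_k)$ be the eigenvalues of $n^{-1/2}\Sigma^{1/2}S_\lambda\Sigma^{1/2}$. After diagonalization,
\[
\sqrt n\,\lambda'\big(c(X)-\dE_\dQ[c(X)]\big)=\sum_{k=1}^N\big(a_k(\zeta_k^2-1)+l_k\zeta_k\big)
\]
with independent $\cN(0,1)$ variables $\zeta_k$, and
\[
\max_k a_k^2\le\frac{C\|\lambda\|^2}{n},\qquad\sum_k a_k^2\ge\frac{\|\lambda\|^2}C,\qquad\sum_k l_k^2\le C\|\lambda\|^2\big(\|u\|^2+o(1)\big).
\]
The covariance matrix $\Delta_n(t)$ of $\sqrt n\,c(X)$ therefore has its spectrum in $[1/C,C]$. Since $\max_k|a_k|\to0$, the centered vector is asymptotically normal along any sequence of pairs $(n,t)$ for which $\Delta_n(t)$ converges. By concavity of the logarithm, its characteristic function is bounded in modulus by
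\[
\prod_k(1+4a_k^2)^{-1/4}\le\big(1+\|\lambda\|^2/n\big)^{-n/C}.
\]
This bound decreases with $n$ and is integrable for large $n$. By Fourier inversion, $c(X)$ has a continuous density $q$ under $\dQ$, and the rescaled densities converge uniformly along such sequences. In view of \eqref{Mean}, a subsequence argument gives
\begin{equation}\label{LLT}
q(c)=\Big(\frac n{2\pi}\Big)^{(m+1)/2}\big(\det\Delta_n(t)\big)^{-1/2}(1+o(1)).
\end{equation}

\emph{Step 3: change of measure.} The function \eqref{Q} is a positive continuous function of $T(X)$, equal to $e^{-n/2}$ when $T(X)=t$. So the image of Lebesgue measure on $\{u(X)=u\}$ under $X\mapsto c(X)$ has a continuous density. Its value at $c$ is $q(c)\,e^{n/2}$ times the integral of \eqref{Q}. On the other hand, the true density of the sample is $(2\pi)^{-n/2}e^{-nF(T(X))/2}$. We multiply these two quantities and the Jacobian $n^{m/2}$ of the last $m$ coordinates. By \eqref{LLT}, the density of $T_n$ has the announced form, with
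\[
C_n(t)=(2\pi)^{-m-1/2}\big(B^m\det M\,\det\Delta_n(t)\big)^{-1/2}(1+o(1)).
\]
If $t_n\to(c,0)$, then $\sum l_k^2\to0$ and $\lambda'\Delta_n(t_n)\lambda\to2B^2\int_{\mathbb T}s_\lambda^2|\psi|^{-4}$. This proves the last claim.
\end{proof}

\begin{rem}
This proof applies to any $\Phi$ of degree at most $m$, which allows a check. For $p=1$ and $\Phi(z)=1-\theta z$ with $|\theta|<1$, the infimum of $R$ under $G_{01}=xG_{11}$ is
\[
\inf_{z\ge1,\ z>x^2}\ \frac12\log\frac{z(z-2\theta x+\theta^2)}{z-x^2}.
\]
This is the rate function of the least squares estimator found in \cite{BGR}, including its branch $\log|\theta-2x|$.
\end{rem}

\begin{lem}\label{L_GLOBAL}
Under {\bf(H.1)}, for all $\lambda>0$,
\[
\limsup_{n\to\infty}\frac1n\log\dP\big(B(T_n)\le\lambda F(T_n)\big)\le\frac12\log\lambda .
\]
Under {\bf(H.2)}, the same bound holds with $B(T_n)-X_1^2/n$ in place of $B(T_n)$.
\end{lem}

\begin{proof}
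Both events are invariant under scaling of $V$. We may thus take $V$ uniform in the unit ball of $\dR^n$, whose volume we denote by $\omega_n$. Then $nF(T_n)\le1$, and the map $V\mapsto X$ preserves volume. Under {\bf(H.1)}, $\|X\|\le n^p$, because $(1-aL)^{-1}$ has operator norm at most $n$ when $|a|\le1$.

The stable polynomials of degree at most $m$ form a bounded set. Take in it a net of mesh $n^{-p-1}$ for the $\ell^1$ norm of the coefficients, with cardinality polynomial in $n$. By Lemma \ref{L_BACK}, on the first event, some $\psi$ in the net satisfies $\|\tp(L)X\|\le\sqrt\lambda+1/n$. Fix the last $m$ coordinates of $X$. The last $N$ coordinates of $\tp(L)X$ are then an affine function of $X_1,\dots,X_N$ with determinant one. So each $\psi$ contributes a probability at most
\[
(2n^p)^m\,\frac{\omega_N}{\omega_n}\Big(\sqrt\lambda+\frac1n\Big)^N .
\]
As $\omega_N/\omega_n=O(n^{m/2})$, the first claim follows.

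Under {\bf(H.2)}, $\|X\|$ is bounded. Fix $0<\delta<1$ and take a finite net of stable polynomials with mesh $\delta$. On the second event, some $\psi$ in this net satisfies
\[
\|\tp(L)X\|^2-(1-\delta)X_1^2\le\lambda+C\delta,
\]
where $C$ does not depend on $\delta$. Write $X=U+Z$ as in Step 1 above, extending $u(X)$ with this $\psi$. Both $U_1$ and $\tp(L)U$ tend to zero uniformly. The vector $z=AZ$ has $z_1=Z_1$, so \eqref{Parseval} yields, for large $n$,
\[
\delta z_1^2+z_2^2+\cdots+z_N^2\le\lambda+2C\delta .
\]
This ellipsoid has volume $\delta^{-1/2}\omega_N(\lambda+2C\delta)^{N/2}$, and $\det A=1$. We conclude as before, and then let $\delta\to0$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{T_LDP}.} We claim that $\xi_n=\xi(T_n)$ satisfies an LDP on $(-1,1)^3$ with speed $n$ and good rate function $H$. By Lemma \ref{L_THREE}(i), $B\le Fe^{-2H(\xi)}$, so the upper bound follows from Lemma \ref{L_GLOBAL}. Let $O$ be open and let $t\in\Omega$ satisfy $\xi(t)\in O$. Lemma \ref{L_LOCAL}, applied to small balls around $t$, gives $\liminf n^{-1}\log\dP(\xi_n\in O)\ge-R(t)$. The lower bound then follows from Lemma \ref{L_THREE}(iii). Since $2-\dn=Y(\xi_n)$, the contraction principle and Lemma \ref{L_OPT} prove the first assertion.

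Now assume {\bf(H.2)}. As $\he_1=X_1$, we have $2-\tdn=Y(\xi_n)+g_n$ with $g_n=X_1^2/J_n$. By Lemma \ref{L_THREE}, at $t=T_n$,
\begin{equation}\label{Both}
B-X_1^2/n\le F_0(1-\alpha^2)\big((1-\beta^2)(1-\gamma^2)-g_n\big).
\end{equation}
Put $\tilde\gamma^2=\gamma^2+g_n/(1-\alpha^2\beta^2)$. The right-hand side is at most $F_0(1-\alpha^2)(1-\beta^2)(1-\tilde\gamma^2)$. Either this is nonpositive, or $|\tilde\gamma|<1$ and $2-\tdn=Y(\alpha,\beta,\tilde\gamma)$. In both cases, $B-X_1^2/n\le Fe^{-2I(2-\tdn)}$, and Lemma \ref{L_GLOBAL} gives the upper bound.

The right-hand side of \eqref{Both} is also at most $Fe^{-2H(\xi_n)}(1-g_n)$. So for any nonempty open set $O\subset(-2,2)$ and $0<\delta<1$,
\[
\limsup_{n\to\infty}\frac1n\log\dP\big(2-\dn\in O,\ g_n>\delta\big)\le-\inf_OI+\frac12\log(1-\delta).
\]
This event is therefore negligible compared with $\{2-\dn\in O\}$. Taking for $O$ a small interval and $\delta$ small, we see that the lower bound passes from $\dn$ to $\tdn$. \hfill$\square$

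\medskip

\noindent{\bf Proof of Theorem \ref{T_COND}.} The function $I$ is continuous and increasing on $[0,2)$, so $n^{-1}\log\dP(Y(\xi_n)\ge y)\to-I(y)$. Consider the closed set where $Y\ge y$ and $(r,f)$ is at distance at least $\delta>0$ from $(r_y,r_y-r_y^3)$. Since $H$ is good, Lemma \ref{L_OPT} shows that its infimum on this set exceeds $I(y)$. The conditional probability of this set thus tends to zero, and we conclude by Lemma \ref{L_THREE}(ii). The same argument applies to $\{Y\le-y\}$ and the point $(-y/2,0)$. \hfill$\square$

\subsection*{}
\begin{center}{\bf 5.2. Proofs of Theorem \ref{T_SHARP}, Corollary \ref{C_MDP} and Theorem \ref{T_SHARE}.}\end{center}

Let $\mu_n$ be the product measure on $(-1,1)^3$ with density $(n/2\pi)^{3/2}e^{-nH(\xi)}$. As $H(\xi)\ge\|\xi\|^2/2$, dominated convergence shows that the image of $\mu_n$ under $\xi\mapsto\sqrt n\,\xi$ tends in total variation to the standard Gaussian law. The same inequality gives
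\begin{equation}\label{Crude}
\mu_n(H\ge x)\le8e^{-3nx/4}.
\end{equation}

\begin{lem}\label{L_TRANSFER}
Assume {\bf(H.2)}. For every $\delta>0$, there is $\eta>0$ such that, for $n$ large enough and every Borel function $0\le g\le1$,
\[
\big|\dE[g(\xi_n)]-\mu_n(g)\big|\le\delta\mu_n(g)+e^{-\eta n}.
\]
\end{lem}

\begin{proof}
Each $nc_j(X)$ is a quadratic form in $V$ with bounded operator norm, and $\dE[c_j(X)]\to\Gamma_j^\Phi$. Each $u_j(X)$ is a centered Gaussian variable with variance $O(1/n)$. By Chernoff's bound, $T_n$ leaves any fixed neighborhood of $t^*$ with exponentially small probability.

We use the coordinates of Lemma \ref{L_THREE}(iv). Consider a neighborhood of the form $\{(F_0,w,h)\in O_1,\ \xi\in O_2\}$. By Lemma \ref{L_LOCAL} and \eqref{Rsplit}, if it is small enough and $n$ is large, the density of these coordinates is there within a factor $1\pm\delta/2$ of
\[
C_1\,n^pe^{-nR_0}\;n^{3/2}e^{-nH(\xi)},
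\]
where $C_1>0$ does not depend on $\delta$. The function $R_0$ of $2p$ variables has a unique and nondegenerate minimum, equal to zero. So $n^p\int_{O_1}e^{-nR_0}$ has a positive limit, independent of $O_1$. It follows that, up to exponentially small terms, $\dE[g(\xi_n)]$ is within a factor $1\pm\delta$ of $C_2\,\mu_n(g)$, where $C_2$ depends neither on $\delta$ nor on $g$. The choice $g=1$ shows that $C_2=1$.
\end{proof}

\noindent{\bf Proofs of Theorem \ref{T_SHARP} and Theorem \ref{T_SHARE}.} By Lemma \ref{L_TRANSFER}, $nY(\xi_n)$ converges in distribution to $2\zeta_1\zeta_3+\zeta_2^2$, which has the law of $\zeta_1^2+\zeta_2^2-\zeta_3^2$. For $x\ge0$, this variable exceeds $x$ with probability $\dE[e^{-(x+\zeta_3^2)/2}]=e^{-x/2}/\sqrt2$. This proves \eqref{Lower} when $ny_n$ is bounded.

Arguing along subsequences, we may now assume that $ny_n\to\infty$. The right-hand sides of \eqref{Lower} and \eqref{Upper} are then $\exp(-ny_n(1/2+o(1)))$, with $y_n\to0$. By Lemma \ref{L_TRANSFER}, we may replace the law of $\xi_n$ by $\mu_n$. By \eqref{Slope} and \eqref{Crude}, we may also discard the set $\{|Y|\ge2y_n\}$.

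\emph{Step 1: the density of $(r,f)$.} In each quadrant of $(\alpha,\beta)$, use the variables $r$ and $d=|\alpha|-|\beta|$. Then $|d|<1-|r|$, and the Jacobian of $(\alpha,\beta)\mapsto(r,d)$ is $\sqrt{d^2+4|r|}$. Apply \eqref{Delta} and substitute $d=(1-|r|)z/\sqrt n$. The density of $(r,f)$ under $\mu_n$ is found to be
\begin{equation}\label{Dens}
\frac{n\,k_n(r)}{2\pi\sqrt{|r|f}}\,e^{-nK(r,f)},
\end{equation}
where
\[
k_n(r)=\sqrt{\frac{1-|r|}{1+|r|}}\int_{-\sqrt n}^{\sqrt n}\Big(1-\frac{z^2}n\Big)^{n/2}\Big(1+\frac{(1-|r|)^2z^2}{4n|r|}\Big)^{-1/2}\frac{dz}{\sqrt{2\pi}} .
\]
We have $k_n\le1$, and $k_n(r)\to1$ whenever $r\to0$ and $n|r|\to\infty$.

\emph{Step 2: downward deviations.} For $Y=y>0$, put $f=ys$, $r=y(1-s)/2$ and $\Lambda(y,s)=K(r,f)$. By \eqref{Dens}, the density of $(y,s)$ is
\begin{equation}\label{Dens2}
\frac n{2\sqrt2}\,\frac{k_n(y(1-s)/2)}{\pi\sqrt{s|1-s|}}\,e^{-n\Lambda(y,s)},\qquad s>0 .
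\end{equation}
On $0\le s\le1$, Taylor's formula gives
\[
\Lambda(y,s)=\frac y2+y^2\Big(\frac{(1-s)^2}8+\frac{s^2}4\Big)+O(y^3),
\]
and the expansion may be differentiated twice in $s$. By Lemma \ref{L_OPT}, the minimum in $s$ is $I(y)$. It is attained at $s_y=(1-r_y^2)/(3-r_y^2)$, which tends to $1/3$ as $y\to0$. Hence, uniformly on $[0,1]$,
\begin{equation}\label{Quad}
\Lambda(y,s)=I(y)+\frac38\,y^2(s-s_y)^2(1+O(y)).
\end{equation}
Let $g:\dR\to[1/2,1]$ be continuous, and let $\Psi_g$ be the integral \eqref{Psi} with the additional factor $g(s)$. We claim that, as $y\to0$ and $ny\to\infty$, the integral in $s$ of \eqref{Dens2} against $g$ is equivalent to
\begin{equation}\label{Marg}
\frac n{2\sqrt2}\,\Psi_g(ny^2)\,e^{-nI(y)} .
\end{equation}
For the part $s\le1$, this follows from \eqref{Quad}: by dominated convergence along subsequences where $ny^2$ has a finite limit, and by Laplace's method where $ny^2\to\infty$. For $s>1$ and $y$ small,
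\[
\Lambda(y,s)\ge\Lambda(y,1)+\frac{y(s-1)}2\ge I(y)+\frac{y^2}8+\frac{y(s-1)}2 .
\]
Since $e^{-\tau/8}=O(\Psi_g(\tau))$, the part $s>1$ is smaller than \eqref{Marg} by a factor $O((ny)^{-1/2})$. The claim follows.

We now integrate \eqref{Marg} over $[y_n,2y_n]$, on which the equivalence is uniform. Set $y=y_n+z/n$. By \eqref{Slope}, $n(I(y)-I(y_n))$ is at least $z/2$ and tends to $z/2$. The ratio $\Psi_g(ny^2)/\Psi_g(ny_n^2)$ is at most one. It tends to one, because $\log\Psi_g$ is Lipschitz and $ny^2-ny_n^2\to0$. By dominated convergence,
\[
\dE\Big[g\Big(\frac{f_n}{2-\dn}\Big)\mathrm I_{\{\dn\le2-y_n\}}\Big]\sim\frac{\Psi_g(ny_n^2)}{\sqrt2}\,e^{-nI(y_n)} .
\]
For $g=1$, this is \eqref{Lower}. Dividing by \eqref{Lower} and taking the limit of $\Psi_g/\Psi$ gives Theorem \ref{T_SHARE}.

\emph{Step 3: upward deviations.} For $Y=-y<0$, we have $r=-(y+f)/2$ and
\[
K(r,f)-I(-y)=-\log\Big(1-\frac f{2-y}\Big)-\frac12\log\Big(1-\frac f{1-r^2}\Big).
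\]
This is at least $f$, and it is equivalent to $f$ as $y,f\to0$. Set $f=z/n$ in \eqref{Dens}. By dominated convergence, as $y\to0$ and $ny\to\infty$, the density of $Y$ at $-y$ is equivalent to
\[
\frac n{4\pi}\sqrt{\frac2{ny}}\,e^{-nI(-y)}\int_0^\infty\frac{e^{-z}}{\sqrt z}\,dz=\frac n2\,\frac{e^{-nI(-y)}}{\sqrt{2\pi ny}} .
\]
Integrating over $[y_n,2y_n]$ as in Step 2 yields \eqref{Upper}. \hfill$\square$

\medskip

\noindent{\bf Proof of Corollary \ref{C_MDP}.} Take $y_n=xb_n^2/n$ with $x>0$. Both probabilities in Theorem \ref{T_SHARP} are $\exp(-b_n^2(x/2+o(1)))$. As $x/2$ is continuous, strictly increasing and unbounded, these estimates on half-lines imply the LDP. \hfill$\square$

\subsection*{}
\begin{center}{\bf 5.3. Proof of Theorem \ref{T_SUBG}.}\end{center}

Here $X_k=V_k$ for $k\geq 1$. Let $S_n$, $P_n$ and $Q_n$ be the sums over $1\le k\le n$ of $X_k^2$, $X_kX_{k-1}$ and $X_kX_{k-2}$. The event $\{S_{n-1}=0\}$ has exponentially small probability and may be ignored. We have $\tn=P_n/S_{n-1}$ and $J_n=S_n-\tn^{\,2}S_{n-1}$. Since $\sum\he_kX_{k-1}=0$,
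\begin{equation}\label{Exact}
J_n(2-\dn)=-2\tn\big(Q_n-\tn P_{n-1}\big)+\big(V_n-\tn V_{n-1}\big)^2 .
\end{equation}

The vectors $(V_kV_{k-1},V_kV_{k-2})$ form a stationary $2$-dependent sequence. They are centered and uncorrelated, with identity covariance and a finite exponential moment. Hence $(P_{n-1},Q_{n-1})/(b_n\sqrt n)$ satisfies an LDP with speed $b_n^2$ and rate $(x_1^2+x_2^2)/2$. This is standard, see \cite{C}. It follows by cutting the sum into blocks of length $l$ separated by pairs of terms, applying Theorem 3.7.1 of \cite{DZ} to each of the two i.i.d.\ families, and letting $l\to\infty$ by Theorem 4.2.16 of \cite{DZ}.

The variable $V_n^2/b_n^2$ is independent of this vector. By assumption, it satisfies an LDP on $[0,\infty)$ with speed $b_n^2$ and good rate function $\kappa x_3$, where $\infty\cdot0=0$. In particular, $V_{n-j}/b_n$ is exponentially tight for $j=0,1,2$. Together with Cram\'er's theorem for $S_n$, this shows that
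\[
\frac{P_n-P_{n-1}}{b_n\sqrt n},\qquad\frac{Q_n-Q_{n-1}}{b_n\sqrt n},\qquad\frac{S_{n-1}}n-1,\qquad\tn,\qquad\frac{J_n}n-1
\]
tend to zero superexponentially at speed $b_n^2$. By \eqref{Exact}, $n(2-\dn)/b_n^2$ is thus exponentially equivalent to
\[
-2\,\frac{P_{n-1}}{b_n\sqrt n}\,\frac{Q_{n-1}}{b_n\sqrt n}+\frac{V_n^2}{b_n^2}.
\]
By the contraction principle, its rate function at $x$ is $\inf_{x_3\ge0}\big(|x-x_3|/2+\kappa x_3\big)$, which is the announced function. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{B} {\sc Bercu, B.} On large deviations in the Gaussian autoregressive process: stable, unstable and explosive cases. {\em Bernoulli 7} (2001), 299--316.

\bibitem{BGL} {\sc Bercu, B., Gamboa, F., and Lavielle, M.} Sharp large deviations for Gaussian quadratic forms with applications. {\em ESAIM Probab. Stat. 4} (2000), 1--24.

\bibitem{BGR} {\sc Bercu, B., Gamboa, F., and Rouault, A.} Large deviations for quadratic forms of stationary Gaussian processes. {\em Stochastic Process. Appl. 71} (1997), 75--90.

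\bibitem{BP} {\sc Bercu, B., and Pro\"ia, F.} A sharp analysis on the asymptotic behavior of the Durbin-Watson statistic for the first-order autoregressive process. {\em ESAIM Probab. Stat. 17} (2013), 500--530.

\bibitem{BR} {\sc Bercu, B., and Richou, A.} Large deviations for the Ornstein-Uhlenbeck process without tears. {\em Statist. Probab. Lett. 123} (2017), 45--55.

\bibitem{BDP} {\sc Bitseki Penda, S.~V., Djellout, H., and Pro\"ia, F.} Moderate deviations for the Durbin-Watson statistic related to the first-order autoregressive process. {\em arXiv:1201.3579} (2012).

\bibitem{BD} {\sc Bryc, W., and Dembo, A.} Large deviations for quadratic functionals of Gaussian processes. {\em J. Theoret. Probab. 10} (1997), 307--332.

\bibitem{C} {\sc Chen, X.} Moderate deviations for $m$-dependent random variables with Banach space values. {\em Statist. Probab. Lett. 35} (1997), 123--134.

\bibitem{Da} {\sc Daniels, H.~E.} The approximate distribution of serial correlation coefficients. {\em Biometrika 43} (1956), 169--185.

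\bibitem{DZ} {\sc Dembo, A., and Zeitouni, O.} {\em Large deviations techniques and applications}, second edition. Springer, 1998.

\bibitem{D70} {\sc Durbin, J.} Testing for serial correlation in least-squares regression when some of the regressors are lagged dependent variables. {\em Econometrica 38} (1970), 410--421.

\bibitem{D80} {\sc Durbin, J.} Approximations for densities of sufficient estimators. {\em Biometrika 67} (1980), 311--333.

\bibitem{DW} {\sc Durbin, J., and Watson, G.~S.} Testing for serial correlation in least squares regression. I. {\em Biometrika 37} (1950), 409--428.

\bibitem{JYY} {\sc Jiang, H., Yang, G., and Yu, M.} Moderate deviations for the mildly stationary autoregressive models with dependent errors. {\em arXiv:1510.02862} (2015).

\bibitem{KLL} {\sc Karling, M.~J., Lopes, A.~O., and Lopes, S.~R.~C.} Explicit bivariate rate functions for large deviations in AR(1) and MA(1) processes with Gaussian innovations. {\em arXiv:2102.09637} (2021).

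\bibitem{LMF} {\sc Lee, D.~T.~L., Morf, M., and Friedlander, B.} Recursive least squares ladder estimation algorithms. {\em IEEE Trans. Acoust. Speech Signal Process. 29} (1981), 627--641.

\bibitem{P} {\sc Pro\"ia, F.} Further results on the H-test of Durbin for stable autoregressive processes. {\em arXiv:1203.1871} (2012).

\bibitem{SN} {\sc Stoica, P., and Nehorai, A.} On stability and root location of linear prediction models. {\em IEEE Trans. Acoust. Speech Signal Process. 35} (1987), 582--584.

\bibitem{ZS} {\sc Zamparo, M., and Semeraro, M.} Large deviations for quadratic functionals of stable Gauss-Markov chains and entropy production. {\em arXiv:2204.08059} (2022).

\end{thebibliography}

\end{document}
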